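# NOISE IS NOT CHAOS: A ZERO–INFINITY LAW FOR GENERATORS WITH CORRELATED GAUSSIAN INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Correlating the Gaussian inputs of a frozen generator across time can repair the temporal statistics of a chaotic forecast. We ask whether a sufficiently rich correlation could repair the whole path law, and prove that it cannot. If the reference has finite positive Kolmogorov–Sinai entropy $h$, every generator with per-frame noise sensitivity at most $L$ has a positive per-frame Wasserstein error on long windows. The bound is uniform over architectures, latent dimensions and Gaussian couplings. It persists when context or discrete inputs supply fewer than $h$ nats per frame, and disappears at exactly $h$. The cause is that a smooth Gaussian generator which produces information at one resolution must keep producing more at every finer resolution. Consequently, stationary limits of such generators have entropy zero or infinity. The error floor is at least $\exp(-L^{2+o(1)})$ for every chaotic reference, and the exponent 2 is optimal. For mixing hyperbolic attractors it has exact order $1/L$.

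## 1 INTRODUCTION

A chaotic system amplifies unresolved details of its initial state into visible events. A forecaster working past the predictability horizon must supply those details itself, and generative forecasters usually draw them from Gaussian noise.

Anonymous (2027) show that such a forecaster can visit the correct states while ordering them incorrectly in time. They freeze the network and give its per-time inputs an AR(1) correlation, which improves lag correlations and spectra. Different temporal diagnostics nevertheless select different correlation coefficients, and they suggest multi-scale couplings as a next step.

There is reason to hope that a richer coupling would close the gap. Suppose a per-frame decoder $g$ maps a standard Gaussian to the correct state distribution. Draw a true path $(x_t)$, then draw each $z_t$ from the Gaussian conditioned on $g(z_t)=x_t$. Every $z_t$ is standard Gaussian and the generated path law is exact. This coupling, however, need not be jointly Gaussian. We therefore ask: *how close to a chaotic path law can jointly Gaussian inputs get, and what must be added to reach it?*

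**Contributions.**

- **We prove that Gaussian generators have no entropy plateau.** Information produced at one resolution forces further information at all finer resolutions, with no dependence on latent dimension or correlation structure (Theorem 1).
- **We find the exact threshold for reproducing chaos.** At bounded sensitivity, the path error can vanish if and only if side information supplies the entire entropy of the reference (Theorem 2). A zero–infinity law follows (Corollary 1).
- **We determine the size of the remaining error.** We find the optimal exponent over all chaotic references and the exact order for hyperbolic attractors (Theorem 3).

**Relation to prior work.** Stationary Gaussian processes have entropy zero or infinity (see de la Rue, 1993), and Geiger & Koch (2017) compute their fine-scale information from the spectrum. Nonlinear decoders can break this dichotomy: the signs of independent Gaussians have entropy $\log2$. We show that one square-integrable derivative restores it, quantitatively and stably under limits. The lower bounds of Tanielian et al. (2020) and Salmona et al. (2022) for Lipschitz generators exploit separated modes, whereas ours assume only finite positive entropy. Appendix A gives further context.

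## 2 PROBLEM SETUP: PATH FIDELITY AT BOUNDED SENSITIVITY

The reference is a stationary process $(x_t)$ in a bounded subset of $\mathbb R^d$, and $X=(x_1,\dots,x_H)$. Logarithms are natural and $\mathrm{Ent}$ is Shannon entropy. We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms.

**Information at finite resolution.** For a random vector $V$, a side variable $S$, and an independent standard Gaussian $N$, put

$$I_r(V\mid S)=I(V;V+rN\mid S),\qquad h_H(r)=I_r(X)/H.$$

By subadditivity, $h(r)=\lim_Hh_H(r)=\inf_Hh_H(r)$. As $r\downarrow0$, $h(r)$ increases to the Kolmogorov–Sinai entropy $h$, the supremum of the entropy rates of finite quantizations of $(x_t)$ (Appendix B).

We call the reference *chaotic* if $0<h<\infty$. Finiteness is automatic for any observation of a Lipschitz map on a compact invariant set of finite box dimension. Partial observations, time-sampled flows and neutral directions are all allowed.

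**Generators.** A generator is $\hat X=f(S,\xi)\in\mathbb R^{Hd}$, where $\xi\sim\mathcal N(0,I_m)$ is independent of $S$ and $m$ is arbitrary. It has *sensitivity at most $L$* if $f(S,\cdot)$ lies in the Gaussian Sobolev space $W^{1,2}$ and

$$\mathbb E\|\nabla_\xi f\|_F^2\le HL^2.$$

No regularity in $S$ is required.

A single bound covers all Gaussian couplings of a frozen network. Suppose $\hat x_t=g_t(S,z_1,z_2,\dots)$ with $\sum_k\|\partial g_t/\partial z_k\|_F\le L$. Every jointly Gaussian coupling with standard marginals has the form $z_k=A_k\xi$ with $A_kA_k^\top=I$. The chain rule then gives sensitivity at most $L$, even if the coupling is nonstationary, matrix-valued, or dependent on $S$.

**Path error.** Define

$$\varepsilon_H(L,\beta)=\inf\Big(\tfrac1H\,\mathbb E\|f(S,\xi)-X\|^2\Big)^{1/2}.$$

The infimum runs over generators of sensitivity at most $L$ and all joint laws of $(S,\xi,X)$ with $I(S;X)\le\beta H$. Since $\xi$ may be coupled to $X$, this is a Wasserstein distance between path laws, and loss of tracking is not penalized.

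The variable $S$ can hold the forecast context. A quantized or noisy initial state carries a fixed amount of information, so it meets any budget $\beta>0$ for large $H$. It can also hold internal discrete inputs, such as tokens or regime labels, of total entropy at most $\beta H$.

## 3 GAUSSIAN GENERATORS HAVE NO ENTROPY PLATEAU

For a chaotic reference, $h(r)$ levels off as $r\downarrow0$. Our first result rules this out for generators. For a sufficiently small universal constant $c_0>0$, let

$$\nu_0(a,R,L)=\frac{c_0\,a^2R^2}{L^2\,\log^6\!\big(8L^2/(aR^2)\big)}.$$

**Theorem 1** (No plateau). *Let $\hat X$ have sensitivity at most $L$, and suppose $I_R(\hat X\mid S)\ge aH$ with $a>0$. Then for all $0<\nu\le\nu_0(a,R,L)$ and $0<r'<r\le R$,*

$$\frac{I_{r'}(\hat X\mid S)-I_r(\hat X\mid S)}{H}\ \ge\ \nu\,\log\!\Big(\frac r{r'}\sqrt{\frac{\nu}{ed}}\Big).\tag{1}$$

The slope $L^{-2}$ is optimal up to logarithms. Independent frames obtained by clipping $L^2\xi_t$ to $[-1,1]$ have sensitivity of order $L$, and their law has continuous mass of order $L^{-2}$.

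The proof shows that coarse information forces a smoothed Jacobian to have nuclear norm proportional to $H$. Removing the smoothing can only increase its expected nuclear norm. A large nuclear norm in turn lets the output reveal part of the latent noise at each finer scale.

## 4 THE ENTROPY THRESHOLD FOR PATH-SPACE CONTROL

A good approximation would inherit the plateau of the reference over a long range of resolutions. Theorem 1 limits the length of that range.

**Theorem 2** (Entropy threshold). *Let the reference be chaotic.*

*(a) Suppose $0\le\beta<h$. Choose $R$ with $a:=h(R)-\beta>0$. For $L^2\ge aR^2$, put $\nu=\min\{d,\nu_0(a/2,R/\sqrt2,L)\}$. For every $0<r\le R$ and all sufficiently large $H$,*

$$\varepsilon_H(L,\beta)\ \ge\ \frac{\nu r}{50\sqrt d}\,\exp\!\Big(-\frac{h-h(r)}{\nu}\Big).\tag{2}$$

*(b) If $\beta\ge h$, then $\varepsilon_H(0,\beta)\to0$.*

The error is nonincreasing in $L$, so part (a) gives a positive floor at every finite sensitivity. Gaussian inputs cannot make up even an arbitrarily small entropy deficit. The required window length does not depend on the generator.

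The floor is also not diluted by spatial dimension. If $a$, $L^2$ and $h-h(r)$ are proportional to $d$, as is expected in extensive chaos, then (2) bounds the per-site error $\varepsilon_H/\sqrt d$ below independently of $d$.

**Corollary 1** (Zero–infinity law). *Let $(x_t)$ be bounded and stationary. Suppose there is $L<\infty$ such that, for every $H$, the law of $X$ is a weak limit of laws of generators with sensitivity at most $L$ and no side variable. Then $h=0$ or $h=\infty$.*

This applies to $x_t=g(z_t)$ for any bounded $g\in W^{1,2}$ and any stationary Gaussian process with standard marginals. It also applies to limits in which the network, coupling and latent dimension all change.

## 5 THE SIZE OF THE ERROR FLOOR

Write $\underline\varepsilon$ and $\overline\varepsilon$ for the lower and upper limits of $\varepsilon_H$ as $H\to\infty$.

**Theorem 3** (Rates). *Let the reference be chaotic and $0\le\beta<h$. The following hold for large $L$, with constants depending on the reference and $\beta$.*

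*(a) Always, $\underline\varepsilon(L,\beta)\ge\exp(-CL^2\log^6L)$.*

*(b) There is an i.i.d. reference with $0<h<\infty$ and $\overline\varepsilon(L,0)\le\exp(-cL^2/\log^2L)$.*

*(c) If, for some $\delta>0$, quantization by every translate of the grid of mesh $\delta$ has entropy rate $h$, then $\underline\varepsilon(L,\beta)\ge L^{-4-o(1)}$.*

*(d) Let $(x_t)$ be an orbit in a mixing basic set of an Axiom A diffeomorphism, on a compact manifold embedded in $\mathbb R^d$. Let its law be the equilibrium state of a Hölder potential. Then*

$$c/L\ \le\ \underline\varepsilon(L,\beta)\ \le\ \overline\varepsilon(L,\beta)\ \le\ C/L.$$

Part (c) covers entropy-expansive systems, including time-sampled Anosov flows (Bowen, 1972). Part (d) covers the physical measures of mixing $C^2$ hyperbolic attractors (Bowen, 1975).

Part (d) has a positive side. Iterating the true dynamics from a random initial state has sensitivity exponential in $H$. Yet per-frame error $\varepsilon$ is attainable on arbitrarily long windows with sensitivity $O(1/\varepsilon)$ and independent inputs. No Gaussian coupling improves this order.

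## 6 CONCLUSION

Gaussian coupling can correct chosen temporal statistics, but at bounded sensitivity it cannot approach a chaotic path law. Doing so requires unbounded sensitivity or another input that carries the full entropy of the dynamics.

These results concern windows long enough to exhaust the information in the context. They do not contradict the short-window gains reported by Anonymous (2027). They also give no horizon-independent floor for autoregressive rollouts whose own instability makes their sensitivity grow with the horizon. For the fluid and plasma systems used in practice, positive entropy is an assumption, and the decay of $h-h(r)$ remains to be determined.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

## REFERENCES

Anonymous. Right states, wrong paths: Controlling temporal dependence in chaotic forecasting. Submitted to ICLR, 2027.

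R. Bowen. Entropy-expansive maps. *Trans. Amer. Math. Soc.*, 164, 1972.

R. Bowen. *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*. Springer, 1975.

X. Bressaud, R. Fernández, and A. Galves. Decay of correlations for non Hölderian dynamics: A coupling approach. *Electron. J. Probab.*, 4, 1999.

I. Cuculescu. Martingales on von Neumann algebras. *J. Multivariate Anal.*, 1, 1971.

T. de la Rue. Entropie d'un système dynamique gaussien: cas d'une action de $\mathbb Z^d$. *C. R. Acad. Sci. Paris*, 317, 1993.

A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. arXiv:2109.00709, 2021.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 23, 2013.

P. Gaspard and X.-J. Wang. Noise, chaos, and $(\varepsilon,\tau)$-entropy per unit time. *Phys. Rep.*, 235, 1993.

B. C. Geiger and T. Koch. On the information dimension of multivariate Gaussian processes. arXiv:1712.07863, 2017.

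D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 51, 2005.

G. Kindler and R. O'Donnell. Gaussian noise sensitivity and Fourier tails. *CCC*, 2012.

E. Lindenstrauss and B. Weiss. Mean topological dimension. *Israel J. Math.*, 115, 2000.

Z. Lu. An arrow of time in stable autonomous generation. arXiv:2610.02845, 2026.

A. Salmona, V. De Bortoli, J. Delon, and A. Desolneux. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.

*Synthetic geometry of measure-valued maps*. Preprint, arXiv:2612.50625.

U. Tanielian, T. Issenhuth, E. Dohmatob, and J. Mary. Learning disconnected manifolds: A no GAN's land. *ICML*, 2020.

J. Theiler, S. Eubank, A. Longtin, B. Galdrikian, and J. D. Farmer. Testing for nonlinearity in time series: The method of surrogate data. *Physica D*, 58, 1992.

## A RELATED WORK

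**Chaos and noise.** Gaspard & Wang (1993) classify processes by the growth of entropy with resolution. A static transform of a Gaussian process is a standard null model in surrogate-data tests (Theiler et al., 1992). Theorem 2 separates every chaotic law from this null at bounded sensitivity, uniformly in latent dimension. Lu (2026) uses a different entropy obstruction to exclude exact, stable generation of certain time-reversed attractors by autonomous models.

**Factors.** Nontrivial continuous factors of the shift on $[0,1]^{\mathbb Z}$ have positive mean dimension (Lindenstrauss & Weiss, 2000). Corollary 1 is a measure-theoretic counterpart for arbitrary Gaussian inputs. Regularity is essential: the systems in Theorem 3(d) are Bernoulli (Bowen, 1975), and hence are measurable factors of i.i.d. Gaussian noise.

**Tools.** We use the I–MMSE identity (Guo et al., 2005), stochastic localization (Eldan, 2013; El Alaoui & Montanari, 2021), and the projections of Cuculescu (1971). Theorem 3(d) uses the rotation argument of Kindler & O'Donnell (2012) and a coupling in the style of Bressaud et al. (1999).

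Lemma 1 below is a lossy form of vector-valued Gaussian isoperimetry, and we do not claim it as new. The recent preprint arXiv:2612.50625 gives a sharp form, with Brenier maps extremal, which would remove the logarithm from $\nu_0$. We prove the weaker form directly, so no result here depends on that preprint.

## B INFORMATION AT FINITE RESOLUTION

The Gaussian capacity bound gives

$$I_r(V\mid S)\le\frac{\mathbb E\|V-\mathbb E[V\mid S]\|^2}{2r^2}.\tag{3}$$

Send $V'$ and $V-V'$ through independent channels of noise level $r/\sqrt2$ and add the outputs. Data processing and (3) give

$$I_r(V\mid S)\le I_{r/\sqrt2}(V'\mid S)+\mathbb E\|V-V'\|^2/r^2.\tag{4}$$

**The limit of $h(r)$.** Let $q$ be a finite quantizer, applied frame by frame, with entropy rate $h_q$. If its cells have diameter at most $\delta$, then (3) gives $I_r(X)\le\mathrm{Ent}(q(X))+H\delta^2/(2r^2)$. Letting $H\to\infty$ and then $\delta\to0$ shows $h(r)\le h$. Conversely, subadditivity of conditional entropy gives

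$$h_q\le h(r)+\mathrm{Ent}\big(q(x_1)\mid x_1+rN\big).\tag{5}$$

Realize $rN$ as Brownian motion at time $r^2$. Martingale convergence shows that the last term vanishes as $r\downarrow0$. Hence $h(r)\uparrow h$.

**Revealing the latent gradually.** Let $V=f(S,\xi)\in\mathbb R^n$ with $\mathbb E\|\nabla f\|_F^2\le\Lambda^2$, and put $Y_r=V+rN$. Write $\xi=B_1$ for a Brownian motion $B$ independent of $(S,N)$. For $0<s\le1$, set

$$b_s=B_{1-s^2},\qquad v_s=(\xi-b_s)/s,\qquad G(s,r)=\mathbb E\big\|\mathbb E[v_s\mid S,b_s,Y_r]\big\|^2.$$

The vector $v_s$ is standard Gaussian and independent of $(S,b_s)$. The Gaussian Poincaré inequality gives

$$\mathbb E\|V-\mathbb E[V\mid S,b_s]\|^2\le s^2\Lambda^2.\tag{6}$$

We claim that for $0<\sigma\le1$,

$$I_r(V\mid S)-I(b_\sigma;Y_r\mid S)=I_r(V\mid S,b_\sigma)=\int_0^\sigma G(s,r)\frac{ds}s\le\frac{\sigma^2\Lambda^2}{2r^2}.\tag{7}$$

The first equality is the chain rule, and the upper bound follows from (3) and (6). For the integral, note that $b_s$ is a Gaussian observation of $\xi$ at signal-to-noise ratio $u=s^{-2}-1$. Also,

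$$I(b_s;Y_r\mid S)=I(\xi;b_s\mid S)-I(\xi;b_s\mid S,Y_r).$$

By I–MMSE, the $u$-derivative of each term on the right is half the corresponding minimum mean-square error. Their difference is $s^2G(s,r)/2$. Thus $I(b_\sigma;Y_r\mid S)=\int_\sigma^1G\,ds/s$. By the upper bound, this tends to $I_r(V\mid S)$ as $\sigma\downarrow0$, which proves (7).

## C INFORMATION AND THE NUCLEAR NORM

**Lemma 1** (Nuclear-norm bound). *There is a universal $C$ such that, for all dimensions, all $V=f(S,\xi)$ as above, and all $0<\theta\le1/2$,*

$$I_1(V\mid S)\le C\log^3(1/\theta)\,\mathbb E\|\nabla f\|_*+\theta\,\mathbb E\|\nabla f\|_F^2.$$

*Proof.* Condition on $S$ and omit it. By density in $W^{1,2}$ and lower semicontinuity of mutual information, assume $f\in C_c^\infty$. Put $M=\mathbb E\|\nabla f\|_*$ and $\Lambda^2=\mathbb E\|\nabla f\|_F^2$.

Fix $s$ and let $W=(V,v_s)$. For $0\le\tau\le1$, observe $O_\tau=\tau W+B'_\tau$, where $B'$ is an independent Brownian motion. Let $\mathcal F_\tau$ be generated by $b_s$ and the observations up to time $\tau$. Let $\Sigma_\tau=\mathrm{Cov}(W\mid\mathcal F_\tau)$, with off-diagonal block $C_\tau=\mathrm{Cov}(V,v_s\mid\mathcal F_\tau)$.

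**Step 1: an identity.** Given $b_s$ and the second block of $O_\tau$, we have $\xi=b'+s'v'$, where $s'=s/\sqrt{1+\tau}$ and $(b',v')$ has the law of $(b_{s'},v_{s'})$. The first block, divided by $\tau$, is $Y=V+rN$ with $r=\tau^{-1/2}$. The posterior density of $v'$ is proportional to

$$\exp\big(-\|v'\|^2/2-\|Y-f(b'+s'v')\|^2/(2r^2)\big).$$

Its logarithmic gradient has mean zero, so $\hat v:=\mathbb E[v'\mid b',Y]$ equals $(s'/r)\,\mathbb E[\nabla f^\top N\mid b',Y]$. Therefore

$$G(s',r)\le\Lambda^2,\qquad G(s',r)=(s'/r)\,\mathbb E[N^\top\nabla f\,\hat v].\tag{8}$$

Integrate by parts in $N$, using $\partial\hat v_j/\partial Y_i=r^{-2}\mathrm{Cov}(V_i,v'_j\mid b',Y)$. Since $s'\mathrm{Cov}(V,v'\mid b',Y)=sC_\tau$, this gives $G(s',r)=\tau s\,\mathbb E\langle\nabla f,C_\tau\rangle$. By (7),

$$\int_0^1\mathbb E\langle\nabla f,C_\tau\rangle\,ds=\frac{I_r(V\mid b_{1/\sqrt{1+\tau}})}\tau\ge\frac{I_r(V\mid B_{1/2})}\tau\ge\frac{I_r(V)}{2\tau}\ge\frac{I_1(V)}2.\tag{9}$$

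The second inequality holds because independence and symmetry of the two Brownian increments give

$$I(B_{1/2};Y)\le I(B_{1/2};Y\mid B_1-B_{1/2})=I_r(V\mid B_{1/2}).$$

The third is concavity of information in the signal-to-noise ratio. It now suffices to bound $\int_0^1\mathbb E\langle\nabla f,C_\tau\rangle\,d\tau$ uniformly in $s$.

**Step 2: covariance estimates.** For $\tau<\tau'$,

$$\mathbb E[\Sigma_{\tau'}\mid\mathcal F_\tau]\preceq\Sigma_\tau,\qquad\mathbb E[\Sigma_{\tau'}\mid\mathcal F_\tau]\preceq I/(\tau'-\tau).\tag{10}$$

The first is the law of total covariance. The second compares the posterior mean with the estimator $(O_{\tau'}-O_\tau)/(\tau'-\tau)$.

We also use $\frac d{d\tau}\mathbb E\operatorname{tr}\Sigma_\tau=-\mathbb E\operatorname{tr}\Sigma_\tau^2$ (El Alaoui & Montanari, 2021, Eq. 2.25). The latent block of $\Sigma_\tau$ has expected trace $m/(1+\tau)-g_\tau$, where $g_\tau=G(s',r)/(1+\tau)\in[0,\Lambda^2]$ by (8). With $D_\tau=\operatorname{diag}(0,I_m/(1+\tau))$,

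$$\mathbb E\|\Sigma_\tau-D_\tau\|_F^2=\mathbb E\operatorname{tr}\Sigma_\tau^2-\frac m{(1+\tau)^2}+\frac{2g_\tau}{1+\tau}.$$

By (6), the first term integrates over $[0,1]$ to at most $\Lambda^2+m/2+g_1$. The terms in $m$ cancel, so the whole expression integrates to at most $4\Lambda^2$.

A unit eigenvector $w$ of $\Sigma_\tau$ with eigenvalue $\lambda>2$ has $w^\top(\Sigma_\tau-D_\tau)w\ge\lambda/2$. Summing over these eigenvalues gives

$$\int_0^1\mathbb E\sum_{\lambda>2}\lambda^2\,d\tau\le16\Lambda^2.\tag{11}$$

**Step 3: small and large eigenvalues.** Let $\Pi$ be the matrix absolute value of $\frac12\begin{pmatrix}0&\nabla f\\\nabla f^\top&0\end{pmatrix}$. Then

$$\langle\nabla f,C_\tau\rangle\le\langle\Pi,\Sigma_\tau\rangle,\qquad\mathbb E\operatorname{tr}\Pi=M,\qquad\mathbb E\operatorname{tr}\Pi^2\le\Lambda^2.$$

Let $K\ge4$ be a power of two. Split $\Sigma_\tau=\Sigma^{\rm lo}_\tau+\Sigma^{\rm mid}_\tau+\Sigma^{\rm hi}_\tau$ according to the spectral ranges $[0,2]$, $(2,K]$ and $(K,\infty)$. The low part contributes at most $2M$.

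For the high part, evaluating (10) on the eigenvectors of $\Sigma_\tau$ gives

$$\mathbb E\langle\Sigma_\tau^{\rm hi},\Sigma_{\tau'}^{\rm hi}\rangle\le\mathbb E\sum_{\lambda>K}\lambda\min\{\lambda,(\tau'-\tau)^{-1}\}.$$

Integrating and using (11),

$$\mathbb E\Big\|\int_0^1\Sigma^{\rm hi}_\tau d\tau\Big\|_F^2\le2\int_0^1\mathbb E\sum_{\lambda>K}\lambda(1+\log\lambda)\,d\tau\le32\Lambda^2\,\frac{1+\log K}K.$$

By Cauchy–Schwarz, the high part contributes at most $C\Lambda^2\sqrt{\log K/K}$.

**Step 4: intermediate eigenvalues.** Replace $\Pi$ by its spectral truncation $\Pi'=\min(\Pi,K^2)$. Since $\operatorname{tr}(\Pi-\Pi')\le\operatorname{tr}\Pi^2/K^2$, this costs at most $\Lambda^2/K$.

Write the integral in $\tau$ as the average, over $u\in[0,1]$, of Riemann sums on the grids $\tau_k=(k+u)/K$, $0\le k<K$. Fix a grid. In the pairing with $\Sigma^{\rm mid}_{\tau_k}$, we may replace $\Pi'$ by $\Pi_k=\mathbb E[\Pi'\mid\mathcal F_{\tau_k}]$.

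Let $p=3\log_2K$ and $\lambda_j=2^j/K$ for $0\le j\le p$. Start from $q^j_{-1}=I$. Within the range of $q^j_{k-1}$, let $q^j_k$ be the spectral projection of $q^j_{k-1}\Pi_kq^j_{k-1}$ onto $[0,\lambda_j]$. These projections are adapted and decrease in $k$. They satisfy $q^j_k\Pi_kq^j_k\preceq\lambda_jI$ and $q_k^p=I$. Moreover,

$$\lambda_j\,\mathbb E\operatorname{tr}(q^j_{k-1}-q^j_k)\le\mathbb E\langle q^j_{k-1}-q^j_k,\Pi_k\rangle=\mathbb E\langle q^j_{k-1}-q^j_k,\Pi'\rangle.$$

Summing over $k$ gives $\mathbb E\operatorname{tr}(I-q^j_k)\le M/\lambda_j$.

Let $e^j_k$ project onto $\bigcap_{i\ge j}\operatorname{ran}q^i_k$, so that $\mathbb E\operatorname{tr}(I-e^j_k)\le2M/\lambda_j$. The $p+1$ projections $e^0_k,\ e^1_k-e^0_k,\dots,e^p_k-e^{p-1}_k$ sum to $I$. By Cauchy–Schwarz, a positive semidefinite matrix is at most $p+1$ times the sum of its compressions to them. Hence

$$\Pi_k\preceq(p+1)\big(I/K+Q_k\big),\qquad Q_k=\sum_{j=1}^p\lambda_j(I-e_k^{j-1}).$$

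The matrices $Q_k$ are adapted and increasing, with $\mathbb E\operatorname{tr}Q_k\le4pM$. By (10) and $\Sigma^{\rm mid}\preceq KI$,

$$\frac1K\sum_{k\ge i}\mathbb E[\Sigma^{\rm mid}_{\tau_k}\mid\mathcal F_{\tau_i}]\preceq(2+\log K)I.$$

Expanding $Q_k$ into its positive semidefinite increments therefore gives

$$\frac1K\sum_k\mathbb E\langle Q_k,\Sigma^{\rm mid}_{\tau_k}\rangle\le4pM(2+\log K).$$

After averaging over grids, (11) bounds the pairing with $I/K$ by $8\Lambda^2/K$. Combining the three spectral ranges with (9),

$$I_1(V)\le CM\log^3K+C\Lambda^2\sqrt{\log K/K}.$$

Take $K$ to be the first power of two above a large constant times $\theta^{-3}$. □

## D PROOF OF THE NO-PLATEAU THEOREM

Use Appendix B with $V=\hat X$, $n=Hd$, $\Lambda^2=HL^2$ and $A=Ha$. By (7), $AR^2\le\Lambda^2/2$. Put

$$J_s=\mathbb E[\nabla f\mid S,b_s],\qquad M(s)=\mathbb E\|J_s\|_*.$$

As $s$ decreases, $J_s$ is a martingale. Hence $M(s)$ is nonincreasing in $s$.

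**Coarse information gives a large nuclear norm.** Let $\sigma^2=AR^2/(2\Lambda^2)$ and $\tilde V=\mathbb E[V\mid S,b_\sigma]$. By (4) and (6), $I_{R/\sqrt2}(\tilde V\mid S)\ge A/2$. As a function of the standard Gaussian $b_\sigma/\sqrt{1-\sigma^2}$, the vector $\tilde V$ has Jacobian $\sqrt{1-\sigma^2}\,J_\sigma$.

Apply Lemma 1 to $\sqrt2\,\tilde V/R$ with $\theta=AR^2/(8\Lambda^2)$:

$$A/2\le\sqrt2\,C\log^3(1/\theta)\,M(\sigma)/R+A/4.$$

For $c_0$ small enough, it follows that

$$H\nu\le\frac{M(\sigma)^2}{2\Lambda^2},\qquad H\nu\le\frac A2.\tag{12}$$

**A large nuclear norm gives fine information.** Let $U$ be the partial isometry in the polar decomposition of $J_s$, and set

$$Z=U^\top\big(Y_{r'}-\mathbb E[V\mid S,b_s]\big).$$

Gaussian integration by parts gives $\mathbb E\langle Z,v_s\rangle=sM(s)$. By (6), $\mathbb E\|Z\|^2\le s^2\Lambda^2+nr'^2$. Since $Z$ is a function of $(S,b_s,Y_{r'})$, Cauchy–Schwarz yields

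$$G(s,r')\ge\frac{s^2M(s)^2}{s^2\Lambda^2+nr'^2}.$$

By (12), this is at least $H\nu$ for $s_0\le s\le\sigma$, where $s_0=r'\sqrt n/\Lambda$.

**Summing over scales.** Put $s_1=r\sqrt{H\nu}/\Lambda$, which is at most $\sigma$ by (12). If $s_1\le s_0$, the right side of (1) is negative and there is nothing to prove. Otherwise, (7) and data processing give

$$\begin{aligned}I_{r'}(V\mid S)&\ge I(b_{s_1};Y_r\mid S)+H\nu\log(s_1/s_0)\\&\ge I_r(V\mid S)-H\nu/2+H\nu\log\big((r/r')\sqrt{\nu/d}\big).\end{aligned}$$

This is (1). □

## E PROOF OF THE ENTROPY THRESHOLD

**Proof of Theorem 2(a).** Take any admissible joint law, with $\mathbb E\|\hat X-X\|^2=H\varepsilon^2$. Since $\nu\le\min(a,d)$, the right side of (2) is at most $R\sqrt a/50$. We may therefore assume $\varepsilon^2\le aR^2/2$.

For every $\rho>0$,

$$I_\rho(X\mid S)=Hh_H(\rho)-I(S;X+\rho N).\tag{13}$$

The last term is at most $\beta H$, so $I_R(X\mid S)\ge aH$. By (4), $I_{R/\sqrt2}(\hat X\mid S)\ge aH/2$.

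Put $\Delta=h-h(r)$ and

$$r'=r\sqrt{\nu/(2ed)}\;e^{-3-\Delta/\nu}<r/\sqrt2.$$

Theorem 1, followed by two applications of (4), gives

$$\begin{aligned}H(3\nu+\Delta)&\le I_{r'}(\hat X\mid S)-I_{r/\sqrt2}(\hat X\mid S)\\&\le I_{r'/\sqrt2}(X\mid S)-I_r(X\mid S)+2H\varepsilon^2/r'^2.\end{aligned}$$

The last term of (13) is nonincreasing in $\rho$, so

$$3\nu+\Delta\le h_H(r'/\sqrt2)-h_H(r)+2\varepsilon^2/r'^2.$$

We have $h_H(r)\ge h(r)$. For all large $H$, independently of the generator, we also have $h_H(r'/\sqrt2)\le h+\nu$. Hence $\varepsilon^2\ge\nu r'^2$. Since $e^3\sqrt{2e}<50$, this proves (2). □

**Proof of Theorem 2(b).** Fix $0<\delta<1$. Let $S$ quantize the first $\lfloor(1-\delta)H\rfloor$ frames to accuracy $\delta$. The quantized process has entropy rate at most $h$, so $\mathrm{Ent}(S)\le hH$ for large $H$. Output these frames followed by a fixed state. The sensitivity is zero and the squared error per frame is $O(\delta)$. Let $\delta\to0$. □

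**Proof of Corollary 1.** Project each generated frame onto a closed ball containing the reference states. This does not increase sensitivity, preserves the weak limit, and upgrades it to a limit in quadratic Wasserstein distance. Thus $\varepsilon_H(L,0)=0$ for every $H$. By Theorem 2(a), the reference is not chaotic. □

## F DERIVATION OF THE RATES

**Proof of Theorem 3(a).** Take $r=R$ in (2), where $\nu\asymp L^{-2}\log^{-6}L$. □

**Proof of Theorem 3(b).** Let $U_k$ be uniform on $2^{-k}\mathbb Z\cap[0,1)$. Take i.i.d. frames with law

$$\mu=\sum_{k\ge1}p_kU_k,\qquad p_k\propto\frac1{k^2\log^2(k+1)}.$$

Then $0<h\le\sum_kp_k\big(\log(1/p_k)+k\log2\big)<\infty$.

Form $\mu_k$ by replacing every $U_j$ with $j\ge k$ by Lebesgue measure on $[0,1]$. This moves mass by at most $2^{-k}$. The law $\mu_k$ dominates $w_k$ times Lebesgue measure, where $w_k=\sum_{j\ge k}p_j\ge c/(k\log^2(k+1))$. Its quantile function $Q$ is therefore $1/w_k$-Lipschitz, with total variation at most one.

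Let $\Phi$ be the Gaussian distribution function. The generator $\hat x_t=Q(\Phi(\xi_t))$ has squared sensitivity at most $\int_0^1Q'^2\le1/w_k$. We may thus take $k$ of order $L^2/\log^2L$. □

**Proof of Theorem 3(c).** A uniformly translated grid separates $x_1$ from $x_1+rN$ with probability at most $dr/\delta$, so some translate does too. The number of cells meeting the state set is bounded uniformly over translates. Fano's inequality and (5) give $h-h(r)=O(r\log(1/r))$. Taking $r=\nu/\log(1/\nu)$ in (2) gives $\underline\varepsilon\ge c\nu^2/\log(1/\nu)$. □

**Proof of Theorem 3(d).** We use the following standard facts (Bowen, 1975), with constants $\delta,p_0,C>0$ and $0<\alpha<1$.

1. Two orbits in the basic set that stay $\delta$-close from time $t-k$ to $t+k$ are $C\alpha^k$-close at time $t$.
2. The reference is the image of a Gibbs sequence $(\omega_t)$ on a mixing subshift of finite type. Sequences agreeing from $t-k$ to $t+k$ give states $C\alpha^k$-close at time $t$.
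3. Given a finite history, each allowed next symbol has probability at least $p_0$. These probabilities change by at most $C\alpha^k$ between histories sharing their last $k\ge1$ symbols.

*Lower bound.* Write $\|X\|_1=\sum_t\|x_t\|$. For two orbit segments, mark the times $0$ and $H+1$ and all times at which their distance exceeds $\delta$. By fact 1, their distance decays exponentially away from marked times. Counting those times by Chebyshev's inequality gives

$$\|X-X'\|_1\le C_1\big(\|X-X'\|^2+1\big).\tag{14}$$

Take an admissible joint law with error $\varepsilon$. With an independent copy $\xi'$ of $\xi$, put

$$\xi^j=\cos\tfrac{\pi j}{2k}\,\xi+\sin\tfrac{\pi j}{2k}\,\xi',\qquad 0\le j\le k.$$

Draw $X^j$ from the conditional law of $X$ given $(S,\xi)=(S,\xi^j)$, using independent randomness for each $j$. Then $X^0$ and $X^k$ are conditionally i.i.d. given $S$. Choose $R$ and $a$ as in Theorem 2. By (3) and (13), $\mathbb E\|X^0-X^k\|^2\ge4aR^2H$. The states are bounded, so $\mathbb E\|X^0-X^k\|_1\ge c_1H$.

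Along the rotation, the velocity is a standard Gaussian independent of the position. Hence

$$\mathbb E\|f(S,\xi^{j+1})-f(S,\xi^j)\|^2\le(\pi/2k)^2HL^2.$$

Apply (14) to consecutive pairs and sum:

$$c_1\le kC_1\Big(6\varepsilon^2+\frac{3\pi^2L^2}{4k^2}+\frac1H\Big).$$

Choose $k=\lceil3\pi^2C_1L^2/(2c_1)\rceil$. Then $6\varepsilon^2+1/H\ge c/L^2$.

*Upper bound.* Give each time $t$ one independent Gaussian $\xi_{t,\omega}$ for each symbol $\omega$. Sample $\omega_t$ from its conditional law given $\omega_1,\dots,\omega_{t-1}$ by inverting its distribution function at $\Phi(\xi_{t,\omega_{t-1}})$. Use a fixed coordinate for $t=1$.

We first show that two runs with different histories and the same future inputs disagree at a bounded expected number of future times.

- While their current symbols differ, the runs use independent inputs. By mixing and fact 3, they meet within a fixed number of steps with probability bounded below. Each spell of disagreement therefore has bounded expected length.
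- If they share their last $k\ge1$ symbols, they next agree with probability at least $\max(p_0,1-C\alpha^k)$. The bound $p_0$ comes from the first allowed successor. The product of these bounds over $k$ is positive, so the expected number of spells is bounded.

Now let $\xi^{(s)}=\cos s\,\xi+\sin s\,\xi'$ with $0<s\le1$. Change $\xi$ into $\xi^{(s)}$ one time index at a time, noting that every intermediate input is standard Gaussian. A coordinate crosses any fixed threshold with probability $O(s)$, so each change alters the symbol at that time with probability $O(s)$. If that symbol is unaltered, so is the whole run. The two final symbol sequences therefore have expected Hamming distance at most $CsH$.

Extend the sampled word in both directions by fixed admissible continuations of its end symbols. Let $\Psi(\xi)$ be the resulting orbit segment. By fact 2, its law is within squared Wasserstein distance $O(1)$ of the law of $X$, and

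$$\mathbb E\|\Psi(\xi^{(s)})-\Psi(\xi)\|^2\le CsH.$$

Finally, set $f(\xi)=\mathbb E_{\xi'}\Psi(\xi^{(s)})$. Jensen's inequality gives $\mathbb E\|f-\Psi\|^2\le CsH$. Differentiating the Gaussian kernel gives

$$\nabla f(\xi)=\cot s\;\mathbb E_{\xi'}\big[(\Psi(\xi^{(s)})-\Psi(\xi))\,\xi'^\top\big].$$

By Bessel's inequality, $\mathbb E\|\nabla f\|_F^2\le CH/s$. Taking $s=C/L^2$ yields $\varepsilon_H(L,0)^2\le C'/L^2+C'/H$. □
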